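# Sharp Rank Limits for Neural-Kernelized Conditional Densities under Narrow Gaussian-Mixture Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural-kernelized estimator of Sasaki and Hyvärinen writes a log-conditional density as an inner product of $d$ features of the response and $d$ features of the input. They suggested that a small rank $d$ is enough when the input acts through a low-dimensional sufficient reduction. Here, we examine this suggestion for scalar regression whose additive noise is a mixture of $K$ Gaussians of common width $\sigma$. We study the best approximation in total variation, with no limit on the size of the features. We show that rank four has vanishing error as $\sigma\to0$ for every fixed $K$, provided that the component means, measured from one of them, are rationally independent. We then prove matching lower bounds for equal weights, uniformly random means and a reduction with bounded density, in the regime $K\to\infty$, $K\sigma\to0$. There, the expected error of rank four tends to zero if $K=o(\log(1/\sigma))$, while that of rank three always tends to one. For any fixed rank $d\ge4$, it tends to one if and only if $K/\log(1/\sigma)\to\infty$. Finally, we give mixtures with equally spaced means that need rank at least $(K+1)/2$, so the sufficient dimension alone does not control the rank.

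## 1 Introduction

Estimating a conditional density $p(y|x)$ is most valuable when the density has several modes. Sasaki and Hyvärinen (2018) proposed the *neural-kernelized conditional density estimator* (NKC) for this task. It models the log-density, up to normalization, as $w(y)^\top h(x)$. The map $w$ is a kernel expansion, $h$ is a neural network, and both take values in $\mathbb R^d$. We call $d$ the *rank*. The model is a universal approximator when $d$ may grow, but it was used with $d=3$ and $d=5$.

The support offered for such small ranks comes from *sufficient dimension reduction* (SDR; Li, 1991). Sasaki and Hyvärinen proved that if the model is exact, then $h(x)$ is a sufficient reduction of $x$. They also suggested a converse: low-dimensional structure should permit an accurate fit with small $d$. The basic test case is regression with additive multimodal noise, where a single number is sufficient however many modes there are.

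Existing results do not decide this case. The softmax bottleneck (Yang et al., 2018) concerns the exact rank of a log-probability matrix. Recent approximation bounds for inner-product models use the spectrum of the log-density ratio (Li et al., 2026; Stuart and Wolf, 2026). However, a model can fit a sharply peaked density well while being very wrong about its logarithm between the peaks. Another line of work shows that dimension $2K$ is necessary and sufficient to single out every $K$-subset of a large finite set (Wang et al., 2026; Zucchet et al., 2026). This requires the $K$ modes to vary freely, which a one-dimensional reduction with additive noise does not allow.

In this paper, we show that for narrow Gaussian-mixture noise with generic means, rank four is enough for any fixed number of modes. The construction has two parts. First, we label the real line by lattice points, so that moving to the $k$-th mode usually adds the $k$-th unit vector to the label. Second, we recognize the unit vectors from one coefficient of a product of two power series. This coefficient is an inner product with only four relevant terms.

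We further prove that the result is optimal in two ways, for equal weights, uniformly random means and a reduction with bounded density. Rank three becomes singular to the true density as the number of well-separated modes grows. Every fixed rank does the same once that number grows faster than $\log(1/\sigma)$, while rank four succeeds when it grows more slowly. Finally, we draw consequences for SDR and for score matching. All results concern approximation. We make no claim that training finds the models constructed here.

## 2 Rank-Four Conditional Density Model

We first formulate the problem and check that the particular function classes of NKC do not affect it. Then, we state the main construction.

**Problem Formulation:** Let $x$ be a random vector and let $z=z(x)\in[0,1]$ be a measurable function of it. The response $y\in\mathbb R$ has conditional density

$$
p(y|x)=f(y-z(x)),\qquad f(u)=\sum_{k=1}^K c_k\,\phi_\sigma(u-a_k). \tag{1}
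$$

Here $\phi_\sigma$ is the $N(0,\sigma^2)$ density, $0<\sigma\le1/2$ and $K\ge2$. The weights $c_k$ are positive and sum to one. The *offsets* $a=(a_1,\dots,a_K)$ lie in $[0,1]^K$. By *random offsets* we mean independent uniform variables on $[0,1]$, and $\mathbb E_a$ denotes the average over them.

**Function Approximation Framework:** As in the universal approximation result for NKC, the model lives on a compact domain. We take $\mathcal Y=[-1,3]$ and

$$
q(y|x)=\frac{\exp\{w(y)^\top h(x)\}}{Z(x)}\quad(y\in\mathcal Y), \tag{2}
$$

with $q=0$ elsewhere. The best error at rank $d$ is

$$
\mathcal E_d=\inf_{w,h}\ \mathbb E_x\,\mathrm{TV}\big(p(\cdot|x),q(\cdot|x)\big),\qquad \mathrm{TV}(p,q)=1-\int\min(p,q).
$$

The infimum is over all measurable $\mathbb R^d$-valued $w$ and $h$ with $Z(x)<\infty$. They may depend on all parameters of (1). Clearly $\mathcal E_d$ is nonincreasing in $d$.

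**Proposition 1.** *The value $\mathcal E_d$ is unchanged under either of the following restrictions.*

*(a) Each $w_i$ is a finite Gaussian-kernel expansion and $h$ is a ReLU network.*

*(b) The map $w$ is constant on each of $N$ equal subintervals of $\mathcal Y$, its $N$ values are in general position, and $N$ exceeds any prescribed number.*

All proofs are given in the appendices. By (a), our results apply to the architecture of NKC when the number of centers and the network size are unrestricted.

**Approximation with Four Features:** For an integer $R\ge1$, we measure how close the offsets are to satisfying a short integer relation by

$$
\tau_R=\min\Big\{\Big|\sum_{k<K}v_k(a_k-a_K)\Big|:\ v\in\{-R,\dots,R\}^{K-1},\ v\ne0\Big\}.
$$

**Theorem 1.** *For any weights, any law of $z$, and any $R$ with $\tau_R>0$,*

$$
\mathcal E_4\le\frac{2}{R+1}+\frac{\sigma R^{K-1}}{\tau_R}+\sigma. \tag{3}
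$$

*In particular, the following hold.*

*(i) If the offsets are fixed and $a_1-a_K,\dots,a_{K-1}-a_K$ are linearly independent over $\mathbb Q$, then $\mathcal E_4\to0$ as $\sigma\to0$.*

*(ii) For random offsets, $\mathbb E_a\,\mathcal E_4\le12\,\sigma^{1/(2K)}$ for all $K$ and $\sigma$.*

The number four comes from the following lemma. Write $[t^j]$ for the coefficient of $t^j$ in a power series, and $e_k$ for the $k$-th unit vector. For $A>0$ and $v\in\mathbb Z^K$, put

$$
G_v(t)=\prod_{k=1}^K(1+A^kt)^{2v_k},\qquad \Phi_j(v)=[t^j]\,G_v(t).
$$

**Lemma 1.** *We have $\Phi_4(e_k)=\Phi_3(e_k)=0$ and $\Phi_2(e_k)=A^{2k}$. If $A\ge2K^4(2V+3)^4$, then $\Phi_4(v)\ge1$ for every integer vector $v\notin\{0,e_1,\dots,e_K\}$ with $\|v\|_\infty\le V$.*

Since $G_{n-m}=G_nG_{-m}$, the number $\Phi_4(n-m)$ is a sum of five products of a function of $n$ and a function of $m$. One product depends on $m$ alone and is absorbed by the partition function. Thus four features suppress every nonzero label difference other than the $K$ unit vectors. The further identity $\Phi_3(e_k)=0$ lets the same four features produce the Gaussian shape of each mode.

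## 3 Lower Bounds

This section shows that neither the rank nor the order of the number of modes in Theorem 1 can be improved. We use one assumption:

**(A)** All weights equal $1/K$, and $z$ has a density bounded by $B$.

**Rank Three:** Removing one feature changes the behaviour completely.

**Theorem 2.** *Suppose that (A) holds and that the $K(K-1)$ numbers $a_k-a_l$, $k\ne l$, are pairwise at least $\sigma$ apart. Then, for an absolute constant $C$,*

$$
\mathcal E_3\ge1-C\sqrt B\,K^{-1/4}.
$$

The offsets in Theorem 1(i) satisfy this separation condition once $\sigma$ is small.

**Many Modes:** Theorem 1(ii) gives vanishing error when $K=o(\log(1/\sigma))$. No fixed rank goes beyond this order.

**Theorem 3.** *Suppose that (A) holds and the offsets are random. For each $d\ge4$, there is a constant $C_d$ such that*

$$
\mathbb E_a\,\mathcal E_d\ge1-C_d\sqrt B\left(\frac{\log(1/\sigma)}{K}+K\sigma\right)^{1/(\lfloor d/2\rfloor+1)}.
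$$

The term $K\sigma$ is small when the modes occupy a small part of the line. The three theorems combine as follows.

**Corollary 1.** *Suppose that (A) holds with fixed $B$ and the offsets are random. Fix $d$, and let $K\to\infty$ and $K\sigma\to0$.*

*(i) If $d\ge4$ and $K/\log(1/\sigma)\to0$, then $\mathbb E_a\,\mathcal E_d\to0$.*

*(ii) $\mathbb E_a\,\mathcal E_d\to1$ if and only if $d\le3$ or $K/\log(1/\sigma)\to\infty$.*

**Relation with Existing Geometric Results:** The closest precursor of Lemma 1 is due to Göös et al. (2025). They showed that strings at a fixed Hamming distance can be recognized by the sign of an inner product whose dimension does not depend on the string length. Their method squares a low-rank polynomial, and it suggested that some constant rank might suffice here. Lemma 1 obtains positivity from widely separated scales instead. This reaches the optimal rank and allows us to fit density values as well as signs. Separated scales also underlie Ziegler's (2004) four-dimensional polytopes with many large faces.

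Our labelling of the line is an explicit version of the Rokhlin lemma for commuting maps (Katznelson and Weiss, 1972), built with Broder's (1997) random-minimum method. The lower bounds use shallow cuttings (Matoušek, 1992), which Chan and Har-Peled (2023) applied to point–halfspace incidences. The logarithm in Theorem 3 has the same origin as in the expansion of random Cayley graphs (Alon and Roichman, 1994). Alon et al. (2016) showed that expansion forces large sign-rank for an exactly represented graph. Theorem 3 excludes even a constant overlap with the target.

## 4 Insights on Representation Learning

We now return to the suggestion about SDR, and then compare the criteria used to evaluate and to train NKC.

### 4.1 Sufficient Dimension and Rank

**Connection to SDR:** Under (1), $y$ and $x$ are independent given the scalar $z$. Theorem 1 therefore confirms the suggestion of Sasaki and Hyvärinen for generic narrow Gaussian-mixture noise. The next example shows that an arithmetic condition cannot be dropped.

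**Proposition 2.** *Let $K=2\ell-1$ with $\ell\ge2$, let $a_k=k/(2\ell)$, and let $z$ be uniform on $[0,1]$. Give the middle component weight $2/(K+1)$ and every other component weight $1/(K+1)$. If $d<(K+1)/2$, then $\liminf_{\sigma\to0}\mathcal E_d>0$.*

Thus no function of the sufficient dimension bounds the rank needed for vanishing error. By Theorem 1(i), an arbitrarily small perturbation of these offsets makes rank four sufficient.

### 4.2 Likelihood and Score Matching

**Connection to the Training Criterion:** NKC is evaluated by log-likelihood and trained with the Fisher divergence

$$
J=\frac12\,\mathbb E_x\int_{\mathcal Y}\big(\partial_y\log q-\partial_y\log p\big)^2\,p\,dy.
$$

For fixed distinct offsets, the trivial model $h=0$ has $\sigma^2J\to1/2$. Let $\bar p$ denote $p$ conditioned on $y\in\mathcal Y$.

**Proposition 3.** *Fix $K$, the weights and the law of $z$. For almost every choice of offsets, the following hold as $\sigma\to0$.*

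*(i) There are rank-four models with $\mathbb E_x\,\mathrm{KL}(\bar p\,\|\,q)\to0$.*

*(ii) There are rank-two models with smooth $w$ and $\sigma^2J\to0$.*

By (i), the success of rank four also holds for the likelihood. By (ii), rank two already removes almost all of the Fisher divergence. Yet under (A), Theorem 2 shows that every model of rank at most three is nearly singular to the target when $K$ is large. To leading order, the training criterion does not reveal the required rank.

**Relation with Existing Results on Score Matching:** Score matching is known to be insensitive to the weights of separated modes (Wenliang et al., 2019; Koehler et al., 2023). Here, the scores can be fitted within a model class that contains no accurate density at all.

## 5 Conclusion

We studied the rank needed by NKC under additive noise with narrow Gaussian components. For rationally independent offset differences, four features fit any fixed number of modes as $\sigma\to0$. Under (A) with random offsets, four is the smallest such rank, and $\log(1/\sigma)$ is the critical order of the number of modes for every fixed rank $d\ge4$. Equally spaced offsets can instead require a rank linear in $K$.

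We have not determined the limiting error when $K$ is proportional to $\log(1/\sigma)$. Our features also oscillate rapidly and take very large values, so the corresponding question for features of bounded norm remains open.

## References

- N. Alon, S. Moran and A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.
- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- T. M. Chan and S. Har-Peled. On the number of incidences when avoiding an induced biclique in geometric settings. *SODA*, 2023.
- M. Göös, N. Harms, V. Imbach and D. Sokolov. Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022, 2025.
- Y. Katznelson and B. Weiss. Commuting measure-preserving transformations. *Israel Journal of Mathematics*, 1972.
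- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 1991.
- Y. Li, Z. Zhang, Y. Ying and D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.
- J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 1992.
- C. Micchelli, Y. Xu and H. Zhang. Universal kernels. *JMLR*, 2006.
- H. Sasaki and A. Hyvärinen. Neural-kernelized conditional density estimation. arXiv:1806.01754, 2018.
- A. Stuart and F. Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.
- Z. Wang, H. Yin, L. Liu, H. Tong, Y. Song, G. Wong and S. See. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.
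- L. Wenliang, D. J. Sutherland, H. Strathmann and A. Gretton. Learning deep kernels for exponential family densities. *ICML*, 2019.
- Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.
- G. M. Ziegler. Projected products of polygons. *Electronic Research Announcements of the AMS*, 2004.
- N. Zucchet, H. D. Lee and S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

## A Proof of Proposition 1

Replace $w$ by $w\,\mathbf 1\{\|w\|\le L\}$. As $L\to\infty$, the unnormalized density converges pointwise and is dominated by $1+e^{w^\top h}$. Hence $q(\cdot|x)$ converges in $L^1$ for each $x$. Since $\mathrm{TV}\le1$, the expected error converges too, and we may assume that $w$ is bounded.

The same argument shows that the error converges whenever $w^{(j)}\to w$ almost everywhere with a uniform bound and $h^{(j)}\to h$ almost surely. By Lusin's theorem, $w$ is such a limit of continuous functions. Continuous functions on $\mathcal Y$ are uniform limits of Gaussian-kernel expansions (Micchelli et al., 2006). They are also uniform limits of step functions on equal subintervals, whose values can be perturbed into general position.

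Finally, ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). Together with Lusin's theorem, this makes $h$ an almost sure limit of such networks. ∎

## B Proof of Lemma 1

The first claim follows from $G_{e_k}=(1+A^kt)^2$. For the second, expand

$$
\Phi_4(v)=\sum_{j_1+\dots+j_K=4}\ \prod_{i=1}^K\binom{2v_i}{j_i}\,A^{\sum_i ij_i}.
$$

This is a polynomial in $A$ with integer coefficients, whose absolute values sum to at most $K^4(2V+3)^4$. Let $k$ be the largest index with $v_k\ne0$.

If $v_k\ne1$, the leading term is $\binom{2v_k}{4}A^{4k}$. Its coefficient is positive, because $2v_k\ge4$ or $2v_k\le-2$.

If $v_k=1$, only terms with $j_k\le2$ occur. Since $v\ne e_k$, there is a largest $l<k$ with $v_l\ne0$. The largest exponent is attained only at $j_k=j_l=2$. Its coefficient is $\binom{2v_l}{2}=v_l(2v_l-1)>0$.

In both cases, the leading coefficient is at least one and the degree $D$ is at least four. The bound on $A$ gives $\Phi_4(v)\ge A^D-A^D/2\ge1$. ∎

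## C Proof of Theorem 1

We first construct the labels. Let

$$
\Lambda=\Big\{v\in\mathbb Z^K:\ 1\le v_k\le R\text{ for }k<K,\ \ \sum_{k=1}^Kv_k=0\Big\},\qquad|\Lambda|=R^{K-1}.
$$

**Lemma 2.** *If $\tau_R>0$, there are a random locally finite set $\mathcal D\subset\mathbb R$ and a random map $n:\mathbb R\to\Lambda$, constant on each component of $\mathbb R\setminus\mathcal D$, with the following properties. Put $m(z)=n(z+a_K)-e_K$. For every interval $I$, every $z$ and every $k$,*

$$
\Pr(I\cap\mathcal D\ne\emptyset)\le\frac{|I|R^{K-1}}{\tau_R},\qquad
\Pr\big(n(z+a_k)\ne m(z)+e_k\big)\le\frac2{R+1}.
$$

*Proof.* Cut $\mathbb R$ into half-open cells of length $\tau_R$, using a uniformly shifted grid. Give the cells independent priorities, uniform on $[0,1]$, and let $\pi(y)$ be the priority of the cell containing $y$. Define

$$
n(y)=\operatorname*{arg\,min}_{v\in\Lambda}\ \pi(y-v^\top a).
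$$

By the definition of $\tau_R$, the points $y-v^\top a$ lie in distinct cells. Almost surely, the minimizer is therefore unique for every $y$. Let $\mathcal D$ be the union of the translates of the grid by $v^\top a$, $v\in\Lambda$. Then $n$ can jump only on $\mathcal D$, and a union bound gives the first inequality.

For the second, note that $n(z+a_k)-e_k$ minimizes $\pi(z-v^\top a)$ over $\Lambda-e_k$, while $m(z)$ minimizes it over $\Lambda-e_K$. The case $k=K$ is trivial. For $k<K$, the union of these two sets has $(R+1)R^{K-2}$ elements, and their intersection has $(R-1)R^{K-2}$.

Two distinct elements of the union differ by a nonzero vector with sum zero whose first $K-1$ coordinates lie in $[-R,R]$. They therefore correspond to distinct cells, and the minimizer over the union is uniformly distributed. When it lies in the intersection, the two minimizers agree. This has probability $(R-1)/(R+1)$. ∎

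**Step 1: fixing the labels.** Write a sample from (1) as $y=z+a_\kappa+\sigma\xi$, where $\kappa$ is the component and $\xi\sim N(0,1)$. Apply Lemma 2 to the interval between $z+a_\kappa$ and $y$. We have $\mathbb E|\xi|\le1$ and $\Pr(y\notin\mathcal Y)\le\Pr(\sigma|\xi|>1)\le\sigma$. By Fubini's theorem, some realization of $n$ satisfies

$$
\Pr\big(y\in\mathcal Y,\ n(y)-m(z)=e_\kappa\big)\ge1-\frac2{R+1}-\frac{\sigma R^{K-1}}{\tau_R}-\sigma. \tag{4}
$$

Fix this realization. For any $y$ and $z$, the vector $v=n(y)-m(z)$ has coordinate sum one, so it is nonzero. Also $\|v\|_\infty\le KR$. Take $A=2K^4(2KR+3)^4$ in Lemma 1.

**Step 2: the model.** Abbreviate $n=n(y)$ and $m=m(z)$, and set

$$
u=\frac{y-n^\top a}{\sigma},\qquad s=\frac{z-m^\top a}{\sigma},\qquad
\nu(v)=\prod_kA^{2kv_k},\qquad\gamma=(\log c_k)_{k\le K}.
$$

For $\varepsilon>0$, define two power series with constant term one:

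$$
P(t)=\Big(1+\frac{\varepsilon u}{\nu(n)}\,t\Big)G_n(t),\qquad
Q(t)=\big(1-\varepsilon s\,\nu(m)\,t\big)G_{-m}(t).
$$

The coefficients $P_j$ depend only on $y$, and the coefficients $Q_j$ only on $z$. Put

$$
g(y,z)=-\varepsilon^{-2}[t^4](PQ)-\frac{u^2+s^2}{2}+(n-m)^\top\gamma-\log(\sqrt{2\pi}\,\sigma).
$$

We have $[t^4](PQ)=P_4+P_3Q_1+P_2Q_2+P_1Q_3+Q_4$. Hence $g$ equals $w(y)^\top h(x)$ plus a function of $z$, where

$$
w=\Big(P_1,\ P_2,\ P_3,\ -\frac{P_4}{\varepsilon^2}-\frac{u^2}2+n^\top\gamma\Big),\qquad
h=\Big(-\frac{Q_3}{\varepsilon^2},\ -\frac{Q_2}{\varepsilon^2},\ -\frac{Q_1}{\varepsilon^2},\ 1\Big).
$$

Thus $q=e^g/\int_{\mathcal Y}e^g\,dy$ is a rank-four model.

**Step 3: the error.** Using $G_nG_{-m}=G_v$ and $\nu(n)/\nu(m)=\nu(v)$, we obtain

$$
g=-\frac{\Phi_4(v)}{\varepsilon^2}
-\Big(\frac u{\nu(n)}-s\,\nu(m)\Big)\frac{\Phi_3(v)}{\varepsilon}
+us\,\frac{\Phi_2(v)}{\nu(v)}-\frac{u^2+s^2}2+v^\top\gamma-\log(\sqrt{2\pi}\,\sigma). \tag{5}
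$$

If $v=e_k$, the first two terms vanish, $\Phi_2(v)=\nu(v)$, and $u-s=(y-z-a_k)/\sigma$. Therefore $e^g=c_k\phi_\sigma(y-z-a_k)$ exactly.

For every other $v$, Lemma 1 gives $\Phi_4(v)\ge1$. The labels take finitely many values, and $u,s$ are bounded on $\mathcal Y\times[0,1]$. Hence $g\to-\infty$ uniformly over these pairs $(y,z)$ as $\varepsilon\to0$.

On $\mathcal Y$, define

$$
\tilde q(y,z)=\sum_kc_k\,\phi_\sigma(y-z-a_k)\,\mathbf 1\{n(y)-m(z)=e_k\}.
$$

Then $\tilde q\le p$ and $\tilde q\le e^g\le\tilde q+o(1)$ uniformly. It follows that $\int_{\mathcal Y}e^g\le1+o(1)$, and so

$$
\int\min(p,q)\ge(1-o(1))\int_{\mathcal Y}\tilde q .
$$

The expectation of $\int_{\mathcal Y}\tilde q$ is the probability in (4). Letting $\varepsilon\to0$ proves (3).

**Step 4: the consequences.** In (i), $\tau_R>0$ for all $R$. Let $\sigma\to0$ in (3), and then let $R\to\infty$.

For (ii), put $\delta=\sigma^{1/(2K)}$. We may assume $\delta\le1/12$. Let $R$ be the largest integer with $2R+1\le1/\delta$, so that $2/(R+1)\le8\delta$. Any nonzero integer combination of random offsets has density at most one. Hence

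$$
\Pr(\tau_R<\sqrt\sigma)\le2\sqrt\sigma\,(2R+1)^{K-1}\le2\delta.
$$

Outside this event, (3) is at most $8\delta+\delta+\delta$. The total is at most $12\delta$. ∎

## D Proofs of Theorems 2 and 3

Let $d\ge2$ and $r=\lfloor d/2\rfloor$. Constants $C$ below depend only on $d$. Note that $B\ge1$.

We use the shallow cutting lemma (Matoušek, 1992) in the following form. *Given $N$ nonvertical hyperplanes in $\mathbb R^d$ and $1\le M\le N$, the points with at most $N/M$ hyperplanes strictly below them can be covered by $CM^r$ closed, possibly unbounded simplices, the interior of each meeting at most $N/M$ hyperplanes.*

**Lemma 3.** *Let $M\ge1$, and let $w$ be as in Proposition 1(b) with $N\ge dM$. There are at most $CM^r$ sets $Y_j\subset\mathcal Y$, each of measure $|Y_j|\le12/M$, such that for every value of $h$ the set $\{y:q(y)>M\}$ lies in some $Y_j$.*

*Proof.* The set $\{q>M\}$ has measure at most $1/M$, so it consists of at most $N/M$ subintervals. Their feature vectors are cut from the $N$ values of $w$ by an open halfspace. Since there are finitely many values, we may perturb this halfspace to the form

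$$
\Big\{b\in\mathbb R^d:\ \pm b_d+\sum_{i<d}b_i\theta_i<\theta_d\Big\}
$$

for some $\theta\in\mathbb R^d$. Treat the two signs separately.

Associate with each value $b$ of $w$ the hyperplane $\theta_d=\pm b_d+\sum_{i<d}b_i\theta_i$. The selected subintervals correspond to the hyperplanes strictly below $\theta$. Apply the shallow cutting lemma, and keep only simplices that contain a point $\theta^0$ with at most $N/M$ hyperplanes strictly below it.

For each such simplex, let $Y_j$ be the union of the subintervals whose hyperplane lies strictly below some point of the simplex. Such a hyperplane lies strictly below $\theta^0$, passes through $\theta^0$, or meets the interior of the simplex. By general position, there are at most $N/M+d+N/M\le3N/M$ of them. Each subinterval has length $4/N$, which gives the claim. ∎

For an integrable function $F$ and a set $Y$, write $T_FY(z)=\int_YF(y-z)\,dy$. With equal weights,

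$$
\int\min(f,M)\le K\int\min(\phi_\sigma/K,M)\le\sqrt{MK}\int\sqrt{\phi_\sigma}\le3\sqrt{MK\sigma}.
$$

Split the overlap according to whether $q>M$. Lemma 3 gives

$$
\mathbb E_x\int\min(p,q)\le\mathbb E_z\max_jT_fY_j(z)+3\sqrt{MK\sigma}. \tag{6}
$$

Since $z$ has density at most $B$, we also have

$$
\mathbb E_z\max_j|T_FY_j(z)|\le\Big(B\sum_j\|T_FY_j\|_{L^2(\mathbb R)}^2\Big)^{1/2}. \tag{7}
$$

By Proposition 1(b), any bound on (6) that is uniform over the families in Lemma 3 is a bound on $1-\mathcal E_d$.

*Proof of Theorem 2.* By enlarging $C$, we may assume $K\ge7$. Take $M=1/(K^{3/2}\sigma)$. The differences lie in $[-1,1]$ and are $\sigma$-separated, so $(K^2-K-1)\sigma\le2$. This implies $M\ge1$.

For any set $Y$,

$$
\|T_fY\|_2^2=\frac1{K^2}\sum_{k,l}\int_Y\int_Y\phi_{\sqrt2\sigma}(y-y'-a_k+a_l)\,dy\,dy'.
$$

The terms with $k=l$ contribute at most $|Y|/K$. By unimodality, the sum of $\phi_{\sqrt2\sigma}$ over any $\sigma$-separated set is at most $1/\sigma+2\phi_{\sqrt2\sigma}(0)\le2/\sigma$. The other terms therefore contribute at most $2|Y|^2/(K^2\sigma)$. Since $|Y_j|\le12K^{3/2}\sigma$,

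$$
\|T_fY_j\|_2^2\le25\,K^{-1/2}\,|Y_j|.
$$

For $d=3$ we have $r=1$, so $\sum_j|Y_j|\le C$. Now (6) and (7) give $1-\mathcal E_3\le C\sqrt B\,K^{-1/4}+3K^{-1/4}$. ∎

*Proof of Theorem 3.* Put $\eta=\log(1/\sigma)/K+K\sigma$. We may assume $\eta\le1$. Write $f=f_0+f_1$, where $f_0=\phi_\sigma*\mathbf 1_{[0,1]}\le1$. The Fourier transform of $f_1$ is

$$
e^{-\sigma^2\omega^2/2}H(\omega),\qquad H(\omega)=\frac1K\sum_k\big(e^{i\omega a_k}-\mathbb E_ae^{i\omega a_k}\big).
$$

Let $\lambda$ be the supremum of the modulus of this transform.

The function $H$ is bounded by $2$ and is $2$-Lipschitz. For $|\omega|>\sigma^{-2}$, the transform has modulus at most $2e^{-1/(2\sigma^2)}\le2\sigma$. Cover $[-\sigma^{-2},\sigma^{-2}]$ by a grid of spacing $\sigma$, which has at most $3\sigma^{-3}$ points. Hoeffding's maximal inequality, applied to the real and imaginary parts of $H$ on this grid, yields

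$$
\mathbb E_a\lambda\le C\sqrt{\log(1/\sigma)/K}+2\sigma\le C\sqrt\eta.
$$

For every set $Y$, including sets that depend on the offsets, $T_{f_0}Y\le|Y|$. Plancherel's theorem also gives $\|T_{f_1}Y\|_2^2\le\lambda^2|Y|$. Since $\sum_j|Y_j|\le CM^{r-1}$, inequalities (6) and (7) give

$$
1-\mathbb E_a\mathcal E_d\le\frac{12}M+C\sqrt{B\eta}\;M^{(r-1)/2}+3\sqrt{M\eta}.
$$

Choose $M=\eta^{-1/(r+1)}$. As $r\ge2$, each term is at most $C\sqrt B\,\eta^{1/(r+1)}$. ∎

## E Proof of Corollary 1

Part (i) follows from Theorem 1(ii).

For (ii), if $K/\log(1/\sigma)\to\infty$, apply Theorem 3 and monotonicity in $d$.

Next let $d\le3$. When $K>\log^2(1/\sigma)$, the previous case applies. Otherwise, the separation condition of Theorem 2 fails with probability at most $2K^4\sigma\to0$, and that theorem applies.

For the converse, let $d\ge4$ and $K'=\min\{K,\lfloor\frac18\log(1/\sigma)\rfloor\}$. Let $f'$ be the equally weighted mixture of the first $K'$ components. Theorem 1(ii) fits $f'$ with expected error at most $12e^{-4}<1/4$. Since $f\ge(K'/K)f'$, we obtain

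$$
1-\mathbb E_a\mathcal E_d\ge\frac{3K'}{4K}.
$$

This is bounded away from zero along any subsequence on which $K/\log(1/\sigma)$ is bounded. ∎

## F Proof of Proposition 2

Suppose that rank-$d$ models have error tending to zero along a sequence $\sigma\to0$. For the corresponding $w$, let $e(z)$ be the infimum over $h\in\mathbb R^d$ of the total variation distance from $f(\cdot-z)$. This function is Lipschitz, and $\int_0^1e(z)\,dz\to0$.

Put $\Delta=1/(2\ell)$. By averaging, there is $\zeta\in[0,\Delta]$, depending on $\sigma$, such that $e(z_i)\to0$ for all the points $z_i=\zeta+i\Delta$, $0\le i<\ell$. Choose densities $q_i$ with features $w$ whose distance from $f(\cdot-z_i)$ tends to zero.

Let $y_j=\zeta+(\ell+j)\Delta$ for $0\le j<\ell$. Then $y_j-z_i=a_{\ell+j-i}$, so

$$
\sigma q_i(y_j+\sigma u)\to c_{\ell+j-i}\,\phi_1(u)\quad\text{in }L^1([-1,1]).
$$

Along a subsequence, the convergence holds almost everywhere for all $i,j$. Choose two points of convergence $u_1,u_2$ with $u_1^2\ne u_2^2$.

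Consider the matrix with columns indexed by $(j,u)$, $u\in\{u_1,u_2\}$. Its rows are the constant row $1$ and the $\ell$ rows $\log(\sigma q_i(y_j+\sigma u))$. Every row is a combination of $1,w_1,\dots,w_d$ evaluated at the same points, so the rank is at most $d+1$. The same bound holds for the limiting matrix.

After subtracting multiples of the first row, the other limiting rows are

$$
\mathbf 1\{i=j\}\log2-u^2/2.
$$

Suppose that a combination vanishes, with coefficient $\beta$ on the constant row and $\beta_i$ on these rows. Comparing $u_1$ with $u_2$ gives $\sum_i\beta_i=0$. Then $\beta_j\log2=-\beta$ for every $j$, so all coefficients vanish. The limit therefore has rank $\ell+1$, and $d\ge\ell=(K+1)/2$. ∎

## G Proof of Proposition 3

The series $\sum\|v\|_\infty^{-K}$ over nonzero $v\in\mathbb Z^{K-1}$ converges. By the Borel–Cantelli lemma, almost every $a$ satisfies $\tau_R\ge cR^{-K}$ for some $c>0$ and all $R$. Fix such offsets; in particular, they are distinct.

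Put $L=\log(1/\sigma)$, $R=\lceil L^2\rceil$ and $\rho=\sqrt\sigma$. Call $z$ *good* if, for every $k$,

$$
n(z+a_k)=m(z)+e_k\qquad\text{and}\qquad\operatorname{dist}(z+a_k,\mathcal D)>2\rho.
$$

By Lemma 2, we can fix labels for which the probability of a bad $z$ is at most

$$
K\Big(\frac2R+\frac{4\rho R^{K-1}}{\tau_R}\Big)=O(L^{-2}).
$$

For good $z$, let $U=\bigcup_k[z+a_k-\rho,\,z+a_k+\rho]$. Then $p(U^c|x)\le2e^{-1/(2\sigma)}$. On the $k$-th interval, the other components are smaller than the $k$-th by a factor $O(e^{-c'/\sigma^2})$, for some $c'>0$.

**(i)** Use the model of Appendix C for good $z$, and set $h=0$ for bad $z$. Since $A=O(R^4)$, the coefficients of $\varepsilon^{-2}$, $\varepsilon^{-1}$ and $\varepsilon^0$ in (5) are at most $\exp(O(R\log R))=\exp(o(L^3))$ in absolute value. Take $\varepsilon=\exp(-L^3)$.

For small $\sigma$, we then have $|g|\le\varepsilon^{-3}$ everywhere, and $g\le-1/\varepsilon$ unless $v$ is one of the $e_k$. Thus $\int_{\mathcal Y}e^g\le1+o(1)$. For good $z$, it follows that $\log(\bar p/q)\le o(1)$ on $U$, and $\log(\bar p/q)\le2\varepsilon^{-3}$ on the rest of $\mathcal Y$. Since $\varepsilon^{-3}e^{-1/(2\sigma)}\to0$, the divergence tends to zero uniformly over good $z$.

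For bad $z$, the model is uniform on $\mathcal Y$ and the divergence is at most $L+O(1)$. These values contribute $O(1/L)$.

**(ii)** Choose a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|=O(1/\rho)$ that vanishes near $\mathcal D$ and equals one at distance at least $\rho$ from $\mathcal D$. With $u$ and $s$ as in Appendix C, take

$$
w=(\chi u,\ -\chi u^2/2),
$$

and let $h=(s,1)$ for good $z$ and $h=0$ for bad $z$. The map $w$ is smooth, since $u$ is affine between points of $\mathcal D$.

For good $z$, the model score on the $k$-th interval of $U$ is $(s-u)/\sigma=-(y-z-a_k)/\sigma^2$. This differs from the true score by $O(\sigma^{-2}e^{-c'/\sigma^2})$. On $\mathcal Y\setminus U$, both scores are bounded by a fixed power of $1/\sigma$, and this set has exponentially small probability. Good values of $z$ therefore contribute $o(1)$ to $J$.

By convexity, the Fisher information of $f$ is at most $\sigma^{-2}$. Bad values of $z$ thus contribute $O(\sigma^{-2}L^{-2})$, and $\sigma^2J\to0$. ∎
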